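# The Sample Complexity of Sufficient Dimensionality Reduction Is Doubly Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

Sufficient dimensionality reduction (SDR) summarizes a co-occurrence table by the $d$ features whose conditional expectations retain the most mutual information. The underlying family of distributions is the association model of statistics and the low-rank softmax of embedding methods. We ask how many samples are needed to find such features. An $n\times n$ table can itself be learned from $O(n^2)$ samples, so one would expect its summary to be cheap. We prove that for every fixed $d\ge7$ and every small accuracy $\epsilon$, the number of samples needed is $(1/\epsilon)^{2^{\Theta(n)}}$. The lower bound holds for every algorithm, even when the table has $d$ exactly sufficient statistics. At constant accuracy, $2^{2^{n^{0.99}}}$ samples are still needed to retain a fixed fraction of the information. The proof builds a squaring circuit into the geometry of the features, so that cells too rare to be observed decide which features are informative. The matching upper bound follows from a theorem on truncating logits without raising their rank.

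**Keywords:** Feature Extraction, Sufficient Statistics, Sample Complexity, Association Models, Real Algebraic Geometry.

## 1. Introduction

A basic reason to reduce dimension is that a small description should be easier to learn than a large one. Globerson and Tishby (2003) proposed such a description for a joint distribution $p(x,y)$. It consists of $d$ functions of $x$ whose expectations under $p(x|y)$ are as informative as possible about $y$. These functions act as approximate sufficient statistics. Finding them amounts to fitting the table, in KL divergence, by the entrywise exponential of a low-rank matrix. This family is the association model of Goodman (1985). It is also the output layer of a language model with $d$-dimensional embeddings (Yang et al., 2018).

The method is defined for the true table but is applied to counts. Globerson and Tishby (Section 7.2) suggested controlling the sampling error by uniform convergence, or by Cramér–Rao bounds when the table is close to the exponential form. There are good reasons to expect this to work. The model has $O(nd)$ parameters. Adding one to every count estimates an arbitrary table to KL error $\epsilon$ from $O(n^2/\epsilon)$ samples. The closely related information bottleneck does generalize from small samples (Shamir et al., 2010).

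We show that SDR behaves differently. Its worst-case sample complexity is doubly exponential in the size of the table, even when the exponential form is exact. The obstacle is statistical, and unlimited computation does not remove it. There are two tables in the model that no feasible sample can tell apart, although no set of $d$ features is nearly sufficient for both.

Section 2 states the results. Section 3 constructs the two tables, and Section 4 shows that their informative features are incompatible. Section 5 gives a learning rule that attains the lower bound up to the constant in the top exponent. Section 6 treats known marginals, wider models and earlier work.

## 2. Problem Formulation

To see the difficulty, consider a $3\times3$ table $q$ with one sufficient statistic. Its log odds ratios
$$G_{xy}=\log\frac{q(x,y)\,q(0,0)}{q(x,0)\,q(0,y)}$$
satisfy $G_{11}G_{22}=G_{12}G_{21}$. The usual protection against an unseen event is to give it a small probability. Here a single cell cannot be adjusted without leaving the model, because the *logarithms* of the probabilities are tied together by products. In a larger table such products can be iterated.

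Throughout, $X$ and $Y$ are known alphabets of size at most $n$, and logarithms are natural. For $\phi:X\to\mathbb R^d$, the *information in the measurement* of $\phi$ is
$$I_M(\phi,p)=\min\big\{I[\tilde p]:\ \tilde p\text{ has the marginals of }p,\ \ \langle\phi\rangle_{\tilde p(x|y)}=\langle\phi\rangle_{p(x|y)}\ \forall y\big\},$$
where $I[\cdot]$ is mutual information. Let $\mathcal M(\phi)$ be the set of distributions
$$q(x,y)=\exp\big(\phi(x)\cdot\psi(y)+A(x)+B(y)\big),\tag{1}$$
and let $\mathcal M_d$ be the union of these sets over all $\phi:X\to\mathbb R^d$. By maximum entropy duality (Csiszár, 1975; Globerson and Tishby, 2003, Section 3), the information lost by $\phi$ is
$$L(\phi,p):=I[p]-I_M(\phi,p)=\inf_{q\in\mathcal M(\phi)}D_{KL}[p|q].\tag{2}$$
Put $L_d(p)=\inf_\phi L(\phi,p)$. It vanishes on $\mathcal M_d$.

A learner receives i.i.d. pairs from $p$ and returns features $\hat\phi:X\to\mathbb R^d$. It succeeds if $L(\hat\phi,p)\le L_d(p)+\epsilon$. Let $N(n,d,\epsilon)$ be the least sample size at which some learner succeeds with probability at least $2/3$ for every $p$. Let $N_0(n,d,\epsilon)\le N(n,d,\epsilon)$ be the same quantity under the promise that $p\in\mathcal M_d$.

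The learner is asked only for features, since $\psi,A,B$ in Equation 2 are fitted to the true table. Lower bounds for this task therefore also apply to fitting a complete model in $\mathcal M_d$.

**Theorem 1** *There is an absolute constant $C$ such that for all $n,d\ge1$ and $0<\epsilon\le1/2$,*
$$N(n,d,\epsilon)\le(1/\epsilon)^{2^{Cnd}}.$$
*For every $d\ge7$ there is $c>0$ such that for all large $n$ and all $0<\epsilon\le n^{-2}$,*
$$N_0(n,d,\epsilon)\ge(1/\epsilon)^{2^{cn}}.$$

For fixed $d\ge7$, the best uniform rate of convergence is thus $N^{-\alpha}$ with $\alpha=2^{-\Theta(n)}$. The next theorem shows that the difficulty persists at constant accuracy.

**Theorem 2** *For every $d\ge7$ and $0<\gamma<1$ there are $\epsilon,C>0$ with the following property. For all large $n$ there are tables $p_1,p_2\in\mathcal M_d$, on common alphabets of size at most $n$, such that:*

1. *$I[p_1]\le C$ and $I[p_2]\le C$.*
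2. *Their total variation distance is at most $2^{-2^{n^{1-\gamma}}}$.*
3. *Every $\phi:X\to\mathbb R^d$ has $L(\phi,p_1)>\epsilon$ or $L(\phi,p_2)>\epsilon$.*
4. *$L_d\big((p_1+p_2)/2\big)\ge\epsilon$.*

*In particular, $N_0(n,d,\epsilon)\ge\frac13\,2^{2^{n^{1-\gamma}}}$.*

By part 1, the loss is a fixed fraction of the total information. By parts 2 and 4, doubly exponentially many samples are needed even to estimate how much information the best $d$ features lose.

## 3. The Nature of the Hard Tables

Fix $d\ge7$. Let $\Gamma$ be a directed graph of bounded degree on $\{1,\dots,k\}$, in which every edge $i\to i'$ has $i<i'$. Fix an integer $3\le M\le k$ and a real number $T\ge k$. In Sections 3 and 4, the constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $d$ and the degree bound. We take $k$ to be large.

We call the elements of $X$ *points* and those of $Y$ *sources*. The true feature vector $\phi^*$ has coordinates
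$$u_1,\ u_2,\ u_3,\ h_{12},\ h_{13},\ h_{23},\ z,$$
followed by $d-7$ spare coordinates. The construction has five further parameters, chosen in this order: $s$ small, then $\zeta$ and $\eta$ small, then $\Lambda$ large, then $\Omega$ large.

### 3.1 A Squaring Circuit

Put $s_i=s^{3^i}$, and let $t_it_i'=s_i^{-2}$. The two tables differ in one choice:
$$t_i=T+i\ \text{ for }p_1,\qquad\qquad t_i'=T+i\ \text{ for }p_2.$$
There are six *main points* for each vertex $i$ and one for each edge $i\to i'$. Their coordinates $(u_1,u_2,u_3)$ are
$$\begin{aligned}
P_i&=(1/s_i,\,1,\,1), & Q_i&=(1,\,1,\,s_i), & R_i&=(1,\,s_i,\,s_i^2),\\
S_i&=(s,\,s/t_i,\,s\,s_i^2), & V_i&=(t_i,\,1,\,1), & W_i&=(1,\,t_i',\,1),
\end{aligned}$$
$$E_{ii'}=(s_i^{-2},\ s_{i'}s_i^{-2},\ 1).$$
Each coordinate is *unit* (equal to 1), *small* (tending to 0 with $s$) or *large* (tending to infinity, or equal to $T+i$). This classification is the same in both tables.

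Each vertex $i$ owns six *blocks*. A block of type $ab$ is a set of main points with a common ratio $u_b/u_a$.

| Block | Type | Ratio |
|---|---|---|
| $P_i$, $R_i$, and all $E_{i'i}$ | 12 | $s_i$ |
| $P_i$, $Q_i$ | 13 | $s_i$ |
| $Q_i$, $R_i$ | 23 | $s_i$ |
| $R_i$, $S_i$, and all $E_{ii'}$ | 13 | $s_i^2$ |
| $S_i$, $V_i$ | 12 | $1/t_i$ |
| $S_i$, $W_i$ | 23 | $1/t_i'$ |

A point lies in at most one block of each type. For small $s$, distinct blocks of the same type have distinct ratios.

### 3.2 Completing the Features

Let $\mathcal B$ be a block of type $ab$, and let $\theta\in(0,1)$ be the common value of $u_a/(u_a+u_b)$ on it. Add *auxiliary points* $x_{\mathcal B,0},\dots,x_{\mathcal B,M}$, where $x_{\mathcal B,j}$ has
$$(u_a,u_b)=\eta\,(\theta+j\zeta,\ 1-\theta-j\zeta)$$
and its remaining $u$ coordinate is 0. The members of $\mathcal B$ and these auxiliary points are *attached* to $\mathcal B$. Set $z=1$ at auxiliary points with $j\ge1$, and $z=0$ at all other main and auxiliary points.

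Define the linear forms
$$U_{\mathcal B}=(1-\theta)^2u_a+\theta^2u_b+h_{ab},\qquad J_{\mathcal B}=\frac{(1-\theta)u_a-\theta u_b}{\eta\zeta}.$$
Then $J_{\mathcal B}=0$ on $\mathcal B$, and $J_{\mathcal B}(x_{\mathcal B,j})=j$. Choose the coordinate $h_{ab}$ of each attached point so that
$$-\Lambda U_{\mathcal B}=\begin{cases}\log k&\text{on }\mathcal B\cup\{x_{\mathcal B,0}\},\\ \log(kM)-Tj^2&\text{at }x_{\mathcal B,j},\ j\ge1.\end{cases}\tag{3}$$
All remaining $h$ coordinates of main and auxiliary points are 1, and their spare coordinates are 0.

Finally, add the origin $O$ and *frame points* $F_1,\dots,F_d$. The point $F_e$ has coordinate $e$ equal to $\Omega$ and all other coordinates 0.

Give weight $w(x)=1$ to the origin and the frames. Give weight $1/k$ to the main points and the points $x_{\mathcal B,0}$, and weight $1/(kM)$ to the other auxiliary points.

### 3.3 The Sources

Each source $y$ has a logit $f(\cdot,y)$ that is linear in $\phi^*$. We also list an *ideal logit* $\bar f$, which is common to the two tables.

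| Source | Logit $f$ | Ideal logit $\bar f$ |
|---|---|---|
| base source $y_0$ | $0$ | $0$ everywhere |
| coarse ruler, $1\le e\le d$ | $-\phi^*_e/\Omega$ | $-1$ at $F_e$; $0$ elsewhere |
| unit ruler $y_a$, $1\le a\le3$ | $-u_a$ | $-1,\,0,\,-\infty$ at main points where $u_a$ is unit, small, large; $-\infty$ at $F_a$; $0$ elsewhere |
| fine ruler, $1\le a\le3$ | $-u_a/\sqrt\eta$ | $-\infty$ at main points and $F_a$; $0$ elsewhere |
| block source $y_{\mathcal B,j}$, $1\le j\le M$ | $-\Lambda U_{\mathcal B}+T(2jJ_{\mathcal B}-j^2z)$ | $\log k$ on $\mathcal B\cup\{x_{\mathcal B,0}\}$; $\log(kM)$ at $x_{\mathcal B,j}$; $0$ at $O$ and at the frames of coordinates other than $u_a,u_b,h_{ab},z$; $-\infty$ elsewhere |

Block sources have weight $w(y)=\mu:=1/(kM\log M)$, and the other sources have weight 1. The tables $p_1,p_2\in\mathcal M_d$ are proportional to $w(x)w(y)e^{f(x,y)}$. The *ideal table* is
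$$\bar p(x,y)=w(x)w(y)e^{\bar f(x,y)}/\bar Z.$$

Both alphabets have size $O(kM)$. In the ideal table, each block source has $O(1)$ nonzero cells, each of unnormalized mass $\mu$. The block sources therefore have total mass $O(1/\log M)$, and $1\le\bar Z\le C$.

**Proposition 3** *The parameters can be chosen so that, with $\rho=Ce^{-T}$:*

1. *$p_1\ge(1-\rho)\bar p$ and $p_2\ge(1-\rho)\bar p$ in every cell. Hence $p_1$ and $p_2$ are within total variation distance $\rho$.*
2. *$p_1(V_i,y_1)\ge ce^{-2T}/k$ and $p_2(W_i,y_2)\ge ce^{-2T}/k$ for every $i$.*
3. *Both tables have mutual information at most $C\log k/\log M$.*

**Proof:** Take the parameters to their limits in the stated order. On the rulers, $e^f\to e^{\bar f}$ except at the cells in part 2, where $f=-(T+i)$. Those cells have total unnormalized mass at most $e^{-T}$.

Now consider a block source $y_{\mathcal B,j}$. By Equation 3, its logit is $\log k$ on $\mathcal B\cup\{x_{\mathcal B,0}\}$. At $x_{\mathcal B,j'}$ with $j'\ge1$ it is $\log(kM)-T(j-j')^2$. Summed over all block sources, the cells with $j'\ne j$ have mass $O(e^{-T})$.

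Let $x$ be a main or auxiliary point not attached to $\mathcal B$. If it is attached to no block of type $ab$, then $U_{\mathcal B}(x)\ge1$. Otherwise it is attached to such a block $\mathcal B'$, with parameter $\theta'\ne\theta$. Writing $\vartheta=u_a/(u_a+u_b)$ at $x$, we have
$$U_{\mathcal B}(x)-U_{\mathcal B'}(x)=(u_a+u_b)\big[(\theta-\vartheta)^2-(\theta'-\vartheta)^2\big].$$
This is positive for small $\zeta$, since $|\vartheta-\theta'|\le M\zeta$, and it does not depend on $\Lambda$. Also $U_{\mathcal B'}(x)\to0$ as $\Lambda\to\infty$. In both cases the logit at $x$ tends to $-\infty$.

For large $\Lambda$, the logit has strictly negative coefficients on $u_a,u_b,h_{ab},z$ and zero coefficients on the other coordinates. This gives the ideal values at the frames as $\Omega\to\infty$.

We can therefore arrange that $e^f\ge(1-e^{-T})e^{\bar f}$ everywhere and that both normalizing constants are $\bar Z+O(e^{-T})$. Parts 1 and 2 follow.

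For part 3, mutual information is at most the divergence from any product distribution. The normalized product of the weights gives $I[p]\le\langle f\rangle_p+C$ for either table $p$. We have $f\le\log(kM)$ on the block sources, whose probability is $O(1/\log M)$, and $f\le1$ elsewhere. ■

## 4. The Rigidity of Informative Features

We now show that any model close to $\bar p$ must reproduce the circuit, whatever features it uses. The rulers recover coordinates from those features, and the block sources force the equalities of ratios.

**Proposition 4** *Let $0<\delta\le c$ and $\omega\le c\delta^2$. Let $\phi:X\to\mathbb R^d$ and $q\in\mathcal M(\phi)$ satisfy $D_{KL}[\bar p|q]\le\omega$. Then there are functions $\hat u_1,\hat u_2,\hat u_3$ on $X$, each a scalar multiple of a function determined by $\phi$ alone, with the following property. Apart from at most $C\omega k/\delta^2$ exceptional vertices, every block $\mathcal B$ of every vertex satisfies:*

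1. *For $x\in\mathcal B$ and $1\le a\le3$, we have $\hat u_a(x)\in[\frac12,2]$ if $u_a(x)$ is unit, and $|\hat u_a(x)|\le C\delta$ if it is small. In all cases, $|\hat u_a(x)|\le C+\log\big(k/q(x,y_a)\big)$.*
2. *If $\mathcal B$ has type $ab$, then $\hat u_a$ and $\hat u_b$ are nonzero on $\mathcal B$, and $|\hat u_b/\hat u_a|$ varies over $\mathcal B$ by a factor of at most 4.*

**Proof:** *Step 1: discarding bad cells.* Write $q=w(x)w(y)e^{g(x,y)}/\bar Z$, and let $\Psi(t)=e^t-1-t$. Then $\bar Z\,D_{KL}[\bar p|q]$ is a sum of nonnegative cell costs. The cost is $w(x)w(y)e^{\bar f}\Psi(g-\bar f)$ when $\bar f$ is finite, and $w(x)w(y)e^g$ otherwise. We call a cell *bad* in three cases.

- It belongs to the base source or a ruler, and either $\bar f$ is finite and $|g-\bar f|>\delta$, or $\bar f=-\infty$ and $g>-1$. Its cost is at least $c\delta^2w(x)$.
- It belongs to a block source, $\bar f$ is finite, and $|g-\bar f|>\delta\log M$. By convexity of $\Psi$, its cost is at least $c\delta^2\mu\log M=c\delta^2/(kM)$.
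- It is $(x_{\mathcal B,j'},y_{\mathcal B,j})$ with $j'\notin\{0,j\}$, and $g>\log k+\frac12\log M$. Its cost is at least $\mu/\sqrt M\ge1/(kM^2)$.

Since $\omega\le c\delta^2$, no cell with $w(x)=w(y)=1$ is bad.

Choose three indices in $\{1,\dots,M\}$ at random. Discard $x_{\mathcal B,j}$ and $y_{\mathcal B,j}$ for all other positive indices $j$. A bad cell involving $r\in\{0,1,2\}$ distinct positive indices survives with probability at most $(3/M)^r$, and it costs at least $c\delta^2/(kM^r)$. Some choice therefore leaves at most $C\omega k/\delta^2$ bad cells. Fix it, and rename the chosen indices $1,2,3$.

A vertex is exceptional if a surviving bad cell involves a point attached to one of its blocks, or a source of one of its blocks. Each cell affects at most three vertices. Call a surviving point *good* if it is attached to a block of a non-exceptional vertex.

*Step 2: coordinates.* Let $\mathcal F$ be the space of functions in $\mathrm{span}(1,\phi_1,\dots,\phi_d)$ that vanish at $O$. Its dimension is at most $d$. By Equation 1, it contains
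$$g_y(x)=g(x,y)-g(x,y_0)-g(O,y)+g(O,y_0)$$
for every source $y$.

The functions $g_y$ of the coarse rulers, evaluated at the frames, form a $d\times d$ matrix within $O(\delta)$ of minus the identity. Hence $\mathcal F$ has a unique basis $v_1,\dots,v_d$ with $v_e(F_{e'})=\mathbf 1[e=e']$. This basis depends only on $\phi$. Its elements are combinations of the coarse rulers with bounded coefficients. Thus
$$g_y=\sum_e g_y(F_e)\,v_e,\qquad |v_e(x)|\le C\delta\ \text{ at good points }x.\tag{4}$$

The unit ruler $y_a$ has $g_{y_a}(F_e)=O(\delta)$ for $e\ne a$. Put $\hat u_a=-g_{y_a}(F_a)\,v_a$. By Equation 4, $\hat u_a=-g_{y_a}+O(\delta)$ at good points. This gives part 1, where the last bound uses $e^{g(x,y_a)}=k\bar Zq(x,y_a)$. Each of the three coordinates is unit at $P_i$ or $Q_i$. So $\hat u_a$ is a nonzero multiple of $v_a$ as soon as one vertex is non-exceptional.

In the same way, the fine ruler gives a multiple of $v_a$ that is at least $1/2$ at good main points and is $O(\delta)$ at good auxiliary points. For a good main point $x$ and a good auxiliary point $x'$, it follows that
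$$v_a(x)\ne0,\qquad |v_a(x')|\le C\delta\,|v_a(x)|\qquad(a=1,2,3).\tag{5}$$

*Step 3: ratios.* Let $\mathcal B$ be a block of type $ab$ of a non-exceptional vertex, and write $x_j=x_{\mathcal B,j}$. For $j=1,2,3$, expand $g_{y_{\mathcal B,j}}/\log M$ by Equation 4. Let $G_j$ be the sum of the four terms belonging to the coordinates $u_a,u_b,h_{ab},z$. The omitted terms are $O(\delta)$ at good points. With $\kappa=\log k/\log M\ge1$, we obtain
$$\begin{aligned}
G_j&=\kappa+O(\delta)\quad\text{on }\mathcal B\cup\{x_0\},\\
G_j(x_j)&=\kappa+1+O(\delta),\\
G_j(x_{j'})&\le\kappa+\tfrac12+O(\delta)\quad\text{for }j'\in\{1,2,3\}\setminus\{j\}.
\end{aligned}$$

Three functions suffice to eliminate the two terms belonging to $h_{ab}$ and $z$. So there are numbers $\lambda_j$ with $\max_j|\lambda_j|=1$ such that
$$G:=\sum_j\lambda_jG_j=\alpha v_a+\alpha'v_b$$
for some $\alpha,\alpha'$. Put $\sigma=\sum_j\lambda_j$, so that $G=\sigma\kappa+O(\delta)$ on $\mathcal B\cup\{x_0\}$. We claim that some $x'\in\{x_0,\dots,x_3\}$ satisfies
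$$G(x')\ne0,\qquad |G(x)|\le2|G(x')|\quad\text{for all }x\in\mathcal B.\tag{6}$$

If $|\sigma|\kappa\ge1/10$, take $x'=x_0$. Otherwise, relabel so that $\lambda_2\lambda_3\ge0$. Then $|\lambda_2|+|\lambda_3|\ge1-|\sigma|\ge9/10$, and
$$G(x_1)=\sigma(\kappa+1)+\sum_{j=2,3}\lambda_j\big(G_j(x_1)-\kappa-1\big)+O(\delta).$$
The two terms of the sum have the same sign. Hence $|G(x_1)|\ge\frac9{20}-\frac15-O(\delta)\ge\frac15$, and $x'=x_1$ proves the claim.

Equations 5 and 6 give, for every $x\in\mathcal B$,
$$|\alpha v_a(x)+\alpha'v_b(x)|\le C\delta\,\big(|\alpha v_a(x)|+|\alpha'v_b(x)|\big).$$
Here $(\alpha,\alpha')\ne(0,0)$, and we may assume $C\delta\le1/3$. The two terms are then nonzero, and their absolute values are within a factor 2 of each other. So $|v_b(x)/v_a(x)|$ is within a factor 2 of $|\alpha/\alpha'|$ for all $x\in\mathcal B$, which proves part 2. ■

Call $\Gamma$ *$(\beta,\ell)$-robust* if deleting any set of at most $\beta k$ vertices leaves a directed path with $\ell$ edges. In such a graph the exceptional vertices cannot stop the repeated squaring.

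**Proposition 5** *Let $\Gamma$ be $(\beta,\ell)$-robust, with $1/(2k)\le\beta\le1$ and $2^\ell\ge7k$. For $0<\delta\le c$, put*
$$\epsilon=c\beta\delta^2,\qquad T=\tfrac17\,2^\ell\log(1/\delta).$$
*Then no $\phi:X\to\mathbb R^d$ has both $L(\phi,p_1)\le\epsilon$ and $L(\phi,p_2)\le\epsilon$. Moreover, $L_d((p_1+p_2)/2)\ge\epsilon$.*

**Proof:** Suppose that either conclusion fails. Then there are $\phi$ and $q_1,q_2\in\mathcal M(\phi)$ with
$$D_{KL}[p_1'|q_1]\le2\epsilon,\qquad D_{KL}[p_2'|q_2]\le2\epsilon,$$
where either $(p_1',p_2')=(p_1,p_2)$, or $p_1'=p_2'=(p_1+p_2)/2$.

Let $(p',q)$ be either pair. By Proposition 3, $p'$ is a mixture that gives weight $1-\rho$ to $\bar p$. The entropy of this mixture exceeds the average entropy of its two parts by at most the binary entropy of $\rho$, which is at most $2\sqrt\rho$. Hence
$$D_{KL}[p'|q]\ge(1-\rho)D_{KL}[\bar p|q]-2\sqrt\rho.$$
For large $k$ we have $\rho\le C\delta^k\le\epsilon^2/4$, so $D_{KL}[\bar p|q]\le6\epsilon$.

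Apply Proposition 4 to both $q_1$ and $q_2$. Together they have at most $\beta k$ exceptional vertices. Fix a path with $\ell$ edges that avoids them all. Use the functions $\hat u_a$ of $q_1$, and write $r_{ab}=|\hat u_b/\hat u_a|$.

At a vertex $i$ of the path, the first three blocks and the unit coordinates of $P_i$ and $Q_i$ give
$$r_{12}(R_i)\asymp r_{12}(P_i)\asymp r_{13}(P_i)\asymp r_{13}(Q_i)\asymp r_{23}(Q_i)\asymp r_{23}(R_i).$$
Also $r_{13}(Q_i)\le C\delta$. Since $r_{13}=r_{12}r_{23}$, the number $\tau_i=r_{13}(R_i)$ satisfies
$$\tau_i\asymp r_{12}(R_i)^2\le C\delta^2.$$

For an edge $i\to i'$ of the path, the second coordinate of $E_{ii'}$ is small and its third is unit. Therefore
$$r_{12}(R_{i'})\asymp r_{12}(E_{ii'})\le r_{13}(E_{ii'})\asymp\tau_i.$$
There is thus a constant $C_1\ge1$ with $C_1\tau_{i'}\le(C_1\tau_i)^2$ along the path. For small $\delta$ we also have $C_1\tau_i\le\delta$. At the last vertex $i$, this gives
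$$\tau_i\le\delta^{2^\ell}=e^{-7T}.$$
The last three blocks of that vertex give
$$\tau_i\asymp r_{12}(S_i)\,r_{23}(S_i)\asymp r_{12}(V_i)\,r_{23}(W_i).$$
Using the unit coordinates of $V_i$ and $W_i$, we conclude that
$$|\hat u_1(V_i)|\cdot|\hat u_2(W_i)|\ge ce^{7T}.\tag{7}$$

The rare cells rule this out. For either pair $(p',q)$, every cell satisfies
$$p'(x,y)\log\frac1{q(x,y)}\le H[p']+2\epsilon\le C\log k.$$
By part 2 of Proposition 3 and part 1 of Proposition 4,
$$|\hat u_1(V_i)|\le Ck(\log k)\,e^{2T}\le e^{3T}.$$
The same bound holds at $W_i$ for the function $\hat u_2$ of $q_2$. The two versions of $\hat u_2$ are proportional, because $q_1$ and $q_2$ share their features, and both lie in $[\frac12,2]$ at $P_i$. The product in Equation 7 is therefore at most $4e^{6T}$. This is a contradiction for large $k$, since $T\ge k$. ■

**Proof of the lower bound in Theorem 1:** In the setting of Proposition 5, no output succeeds for both tables. The laws of $N$ samples from the two tables must therefore differ by at least $1/3$ in total variation. Hence
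$$N_0\ge\frac1{3\rho}\ge c\,\delta^{-2^\ell/7}.\tag{8}$$
Let $\Gamma$ be a path, so that $\beta=1/(2k)$ and $\ell=k-1$. Take $M=3$ and $k=\lfloor cn\rfloor$. Given $\epsilon\le n^{-2}$, solve $\epsilon=c\beta\delta^2$ for $\delta$. For large $n$ we have $\delta\le\epsilon^{1/5}$, and Equation 8 gives the result. ■

For constant accuracy we use a theorem of Schnitger (1983), also stated in Blocki et al. (2022, Section 1). *For every $\gamma'\in(0,1)$ there is $\beta>0$ such that, for all large $k$, some acyclic graph on $k$ vertices, with in-degree bounded in terms of $\gamma'$, is $(\beta,\lceil k^{1-\gamma'}\rceil)$-robust.* His graphs have order $\Theta(m2^m)$, and adding isolated vertices gives all large orders.

**Proof of Theorem 2:** Take such a graph with $\gamma'=\gamma/3$. At most $\beta k/2$ vertices have out-degree above a suitable constant. Removing their edges leaves a graph of bounded degree that is $(\beta/2,\lceil k^{1-\gamma'}\rceil)$-robust.

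Take $M=\lceil k^{\gamma'}\rceil$, and choose $k\asymp n^{1/(1+\gamma')}$ so that the alphabets have size at most $n$. Let $\delta$ be a small constant. Then $\epsilon$ is constant, $\log k/\log M\le1/\gamma'$, and $\ell\ge n^{1-2\gamma'}$ for large $n$. Propositions 3 and 5 give the four properties, and the first inequality of Equation 8 gives the bound on $N_0$. ■

## 5. A Constrained Likelihood Algorithm

The upper bound is attained by maximizing the likelihood over models whose probabilities exceed a fixed floor. The main step is to show that the floor costs little. We do this by lowering the largest entry of $-\log q$ while staying inside the model.

Write $\Theta=(\phi,\psi,A,B)\in\mathbb R^m$, where $m\le2n(d+1)$. Let $\Delta(\Theta)$ be the matrix with entries $-\phi(x)\cdot\psi(y)-A(x)-B(y)$. The set $\mathcal V$ of these matrices is closed. Indeed, for a fixed cell $(x_0,y_0)$, it is defined by the condition that the matrix $\Delta_{xy}-\Delta_{xy_0}-\Delta_{x_0y}+\Delta_{x_0y_0}$ has rank at most $d$.

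Let $K\ge2$ be an integer. Suppose that $\Delta=\Delta(\Theta)$ has all entries at least $-1$ and largest entry $R>0$. A *$K$-descent* at $\Theta$ is a direction in $\mathbb R^m$ along which the derivative $\dot\Delta$ satisfies
$$\begin{aligned}
\dot\Delta_{xy}&<1/K&&\text{for all cells},\\
\dot\Delta_{xy}&>-1/K&&\text{if }\Delta_{xy}\le K,\\
\dot\Delta_{xy}&<-R/2&&\text{if }\Delta_{xy}=R.
\end{aligned}\tag{9}$$
Call $R$ *$K$-critical* if some such $\Theta$ has no $K$-descent.

We use effective quantifier elimination (Basu et al., 2006, Theorem 14.16) in the following form. *An existential formula over the reals with $t$ quantified variables, one free variable, and integer polynomials of degree at most 2 and coefficient bit size $b$, is equivalent to a quantifier-free formula whose integer polynomials have coefficient bit size $b\,2^{O(t)}$.*

**Proposition 6** *There is $\nu=2^{O(nd)}$ such that, for every integer $K\ge2$, all $K$-critical values are at most $K^\nu$.*

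**Proof:** We first show that the critical values are bounded. They form a semialgebraic set, so otherwise they include all large $R$. Semialgebraic choice then gives witnesses $\Theta(R)$ that are semialgebraic in $R$ and eventually differentiable.

Each entry $\Delta_{xy}(R)\ge-1$ has a Puiseux expansion at infinity. Either it has a finite limit, in which case $R\Delta_{xy}'(R)\to0$, or it is eventually increasing and larger than $K$. Also, it is eventually either identically equal to $R$ or never equal to $R$. The direction $-R\,\Theta'(R)$ therefore satisfies Equation 9 for large $R$, a contradiction.

To make the bound quantitative, note that Equation 9 is a system of strict linear inequalities $a_i\cdot v<b_i$ in the direction $v\in\mathbb R^m$. By Helly's theorem, it is infeasible exactly when some set of at most $m+1$ of them is infeasible. By the theorem of the alternative, this happens exactly when that set has multipliers $\lambda_i\ge0$ with
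$$\sum\lambda_i=1,\qquad\sum\lambda_ia_i=0,\qquad\sum\lambda_ib_i\le0.$$

The critical set is thus a finite union of sets defined by existential formulas in the at most $2m+1$ variables $(\Theta,\lambda)$. Their polynomials have degree at most 2 and integer coefficients of size $O(K)$. By quantifier elimination, the supremum of each nonempty one of these bounded sets is a root of a nonzero integer polynomial of bit size $2^{O(m)}\log K$. Cauchy's bound on roots completes the proof. ■

We may assume that $\nu\ge n^2$.

**Proposition 7** *Let $0<\xi\le1/2$ and $R_0=(4\nu/\xi)^\nu$. For every $q\in\mathcal M_d$ there is $q'\in\mathcal M_d$ such that, in every cell,*
$$q'\ge e^{-3\xi}q\qquad\text{and}\qquad q'\ge e^{-R_0-1}.$$

**Proof:** Let $\Delta^0=-\log q$. We may assume that $\max\Delta^0>R_0$. Put $t=\log(n^2/\xi)$ and $\chi(R)=4\nu R^{-1/\nu}$, so that $\chi(R_0)=\xi$. Consider the pairs $(\Delta,R)$ with $\Delta\in\mathcal V$ and $R_0\le R\le\max\Delta^0$ that satisfy, entrywise,
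$$\min(\Delta^0,t)-\chi(R)\ \le\ \Delta\ \le\ \min\big(\Delta^0+\chi(R),\,R\big).\tag{10}$$
They form a nonempty compact set. Take a pair with the least $R$, and suppose that $R>R_0$. Then $\max\Delta=R$, since otherwise $R$ could be lowered with $\Delta$ unchanged. Also $\Delta\ge-1$.

Let $K$ be the largest integer strictly below $R^{1/\nu}$. Then $K\ge\max(t,2)$ and $K^\nu<R\le(2K)^\nu$. By Proposition 6, any $\Theta$ representing $\Delta$ has a $K$-descent. Move $\Theta$ along it while decreasing $R$ at rate $R/2$. Then $\chi(R)$ increases at rate $2R^{-1/\nu}\ge1/K$.

The lower constraint in Equation 10 can be tight only where $\Delta_{xy}\le t\le K$. So by Equation 9, every tight constraint of Equation 10 becomes slack after a short move, and the others remain slack. This contradicts the minimality of $R$.

Hence Equation 10 holds with $R=R_0$. The constant $Z=\sum e^{-\Delta}$ is then at most $e^\xi(1+n^2e^{-t})\le e^{2\xi}$. The distribution $q'=e^{-\Delta}/Z$ has both required properties. ■

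The learning rule is as follows.

> **Input:** The empirical table $\hat p$ of $N$ samples, the dimension $d$, and the accuracy $\epsilon$.
>
> **Fit:** With $\xi=\epsilon/6$, maximize $\langle\log q\rangle_{\hat p}$ over the compact set of $q\in\mathcal M_d$ whose entries are all at least $e^{-R_0-1}$.
>
> **Output:** The features of a maximizer $\hat q$.

**Proof of the upper bound in Theorem 1:** The expectation of $\|\hat p-p\|_1$ is at most $n/\sqrt N$. So with probability at least $2/3$, the empirical and true log-likelihoods differ by at most $3n(R_0+1)/\sqrt N$ on the whole constrained set. By Proposition 7,
$$D_{KL}[p|\hat q]\le L_d(p)+3\xi+6n(R_0+1)/\sqrt N.$$
By Equation 2, it suffices to take $N=\lceil(12n(R_0+1)/\epsilon)^2\rceil$. This is $(1/\epsilon)^{2^{O(nd)}}$. ■

## 6. Discussion

For a fixed regular table in $\mathcal M_d$, classical asymptotics eventually apply. Theorems 1 and 2 show how long one may have to wait for them. We consider two ways of helping the learner, and then turn to earlier work.

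### 6.1 Known Marginals

SDR is usually formulated with known marginals. Both lower bounds survive if these are given exactly.

Rescale the rows and columns of each table $p\in\{p_1,p_2\}$ to obtain a table $p^\circ\in\mathcal M_d$ with the marginals of $\bar p$. This is an I-projection, so the Pythagorean identity (Csiszár, 1975) gives
$$D_{KL}[\bar p|p^\circ]\le D_{KL}[\bar p|p]\le2\rho.$$
The nonzero cells of $\bar p$ have mass at least $ck^{-3}$. By Pinsker's inequality, $p^\circ/\bar p=1+O(k^3\sqrt\rho)$ on those cells.

They include every cell $(O,y)$ and $(x,y_0)$. Since $p^\circ/p$ is a function of $x$ times a function of $y$, it follows that $p^\circ\asymp p$ everywhere. Proposition 3 therefore holds for the rescaled tables with $Ck^3\sqrt\rho$ in place of $\rho$, and the remaining proofs change only in their constants.

### 6.2 Fitting a Wider Model

The doubly exponential bound uses the restriction to $d$ features. If the task is to return a fitted distribution for an arbitrary table, an exponential obstacle remains even when a much wider model competes with a single feature.

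**Proposition 8** *There is an absolute constant $c>0$ with the following property. Let $k\ge2$. Suppose that from $N\ge1$ samples of any $p$ on $\{0,\dots,k\}^2$, a procedure returns $q\in\mathcal M_{d'}$ with $D_{KL}[p|q]\le L_1(p)+c/k$, with probability at least $2/3$. Then*
$$N\ge c\,k^{-4}\,(3/2)^{k/(4d'+4)}.$$

**Proof:** Let $w(0)=1/k$, and let $w(y)=1/k^2$ for $y\ge1$. Define $\pi(x,y)=w(y)/Z$ if $y=0$ or $x<y$, and $\pi(x,y)=0$ otherwise. Here $1\le Z\le3$. The rank-one logits $-\mathbf 1[y\ge1]\,K^{x-y+1/2}$, with $K\to\infty$, show that $L_1(\pi)=0$.

Let $\pi'$ be the mixture of $\pi$ with the uniform distribution, the latter having weight $1/(4N)$. The two sample laws are within total variation distance $1/4$, so some output $q$ succeeds for both tables. Write $q=w(y)e^{g(x,y)}/Z$. The functions $g_y=g(\cdot,y)-g(\cdot,0)$ span a space of dimension at most $d'+1$.

Since $L_1(\pi')\le\log(k+1)$, success for $\pi'$ gives
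$$R:=\max_{x,y}|g_y(x)|=O(k^3N).$$
Success for $\pi$ gives, with $\Psi$ as in Section 4,
$$\sum_x\Psi(g(x,0))\le3c,\qquad\sum_{y\ge1}\Big(e^{g(y,y)}+\sum_{x<y}\Psi(g(x,y))\Big)\le3ck.$$
For small $c$, at least $k/2$ values of $y$ therefore satisfy $\sum_{x<y}g_y(x)^2\le1$ and $g_y(y)\le-1$.

On the span of the $g_y$, define the positive definite forms
$$\mathcal Q_t(v)=\sum_{x<t}v(x)^2+\frac1{(k+1)R^2}\sum_xv(x)^2,\qquad 0\le t\le k+1.$$
For each of those values of $y$, the rank-one update formula gives
$$\frac{\det\mathcal Q_{y+1}}{\det\mathcal Q_y}=1+\max_{v\ne0}\frac{v(y)^2}{\mathcal Q_y(v)}\ge\frac32.$$
The other ratios are at least 1, and $\mathcal Q_{k+1}=(1+(k+1)R^2)\,\mathcal Q_0$. Hence $(1+(k+1)R^2)^{d'+1}\ge(3/2)^{k/2}$, which gives the claim. ■

At this accuracy, polynomial sample size thus requires width $\Omega(k/\log k)$, which is nearly the full rank.

### 6.3 Relations to Other Results

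Polynomial guarantees for low-rank models typically bound the loss (Srebro et al., 2005) or the entries of the low-rank matrix (Davenport et al., 2014). SDR imposes neither bound. Unbounded logits are also what allows a low-dimensional softmax to represent sparse distributions (Zucchet et al., 2026). Our results show that some restriction of this kind is necessary.

The closest statistical precedent is the gap between proper and improper logistic regression (Hazan et al., 2014; Foster et al., 2018). There the features are given, and the gap concerns the dependence on a norm bound. Here the features are learned, the model is correct, and the bound depends only on the size of the table and the accuracy. We know of no earlier superpolynomial sample lower bound for SDR or association models.

Repeated squaring is a classical way to force doubly exponential coordinates. It appears for order types in Goodman et al. (1989) and for dot-product representations of graphs in Kang and Müller (2012). Those results concern realizations that satisfy every constraint. Proposition 4 works from a constant average error, under which some constraints fail and the rest hold only up to constant factors. Large coordinates also do not by themselves obstruct learning. The alternative in Equation 7 is what turns them into a sampling bound.

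The curve argument in Proposition 6 is in the spirit of the theory of asymptotic critical values (Kurdyka et al., 2000). The determinant in Proposition 8 is the standard potential from online linear regression.

## 7. Conclusions and Further Research

We have determined the sample complexity of SDR for every fixed $d\ge7$ and small $\epsilon$, up to the constant in the top exponent. At constant accuracy it remains doubly exponential. Learning the sufficient statistics of a table can thus be far harder than learning the table.

These are worst-case results. The hard tables contain extremely small probabilities, and the constant $\epsilon$ in Theorem 2 is small. We have not determined the complexity for $d\le6$, or its exact dependence on $d$. We also do not know whether the unavoidable loss can grow like $\log n$. The most useful open question may be whether a moderate number of extra features always restores polynomial sample complexity when the table has $d$ sufficient statistics.
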